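# The Price of Discreteness in Reward Fine-Tuning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Discrete Adjoint Matching (DAM; So et al., 2026) carries adjoint-based fine-tuning from continuous diffusion models to Continuous-Time Markov Chains. We determine what this change of state space costs. Consider rewards that add bounded biases to $d$ vocabulary items at each of $N$ positions. For Gaussian diffusion, the optimal control takes one evaluation of the base model. For the best discrete model with $S^N$ states, evaluated in finite precision, we prove that fine-tuning takes
$$\exp\big(\Theta(NS^{-2/d})\big)$$
evaluations in the worst case, up to polynomial factors. The lower bound covers every noising process and every algorithm. The upper bound comes from a new estimator of the discrete adjoint that needs no rollouts. The exponential barrier survives *exact* evaluations for every token-wise discrete diffusion with a fixed number of states. For masked diffusion with a large vocabulary, we identify the constant in the exponent and show that DAM's importance sampling attains it.

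## 1 Introduction

Let $p^{\rm base}$ be a pretrained generative process on the time interval $[0,1]$, and let $r$ be a reward on its output. Reward fine-tuning solves
$$\min_u\ -\mathbb E_{p^u}[r(X_1)]+D_{\rm KL}(p^u\,\|\,p^{\rm base}).\tag{1}$$
Write $p$ for the base law of $X_1$. If $X_0$ and $X_1$ are independent under the base process, the optimal output law is
$$p^\star(x)\propto p(x)e^{r(x)}.\tag{2}$$
Throughout, outputs are sequences $x=(x^1,\dots,x^N)$ in $\mathcal X=[M]^N$, with $M\ge2$.

Adjoint Matching (Domingo-Enrich et al., 2025) solves (1) for continuous diffusions by regression onto an estimator of the optimal control. So et al. (2026) asked whether discrete models admit a counterpart, and they built one for Continuous-Time Markov Chains (CTMCs). There, the optimal rate of jumping from $x$ to $y$ is
$$u^\star_t(y,x)=u^{\rm base}_t(y,x)\,e^{-V_t(y)+V_t(x)},\qquad e^{-V_t(x)}=\mathbb E_{\rm base}\big[e^{r(X_1)}\mid X_t=x\big].\tag{3}$$
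Their *discrete adjoint* estimates the exponential factor in (3). Its practical form uses importance sampling and is consistent as the number of rollouts grows. This leaves open how much work is needed, and whether another estimator or another CTMC could need much less.

The simplest test is an *additive* reward, $r(x)=\sum_i r_i(x^i)$. For continuous models this case has a closed form. Embed tokens as one-hot vectors, scale them by $\alpha$, and add Gaussian noise of variance $\sigma^2$. A noisy state $y$ then has likelihood proportional to $\exp(\alpha\sigma^{-2}\sum_i y^i_{x^i})$, so
$$p^\star(\,\cdot\mid y)=p\big(\,\cdot\mid y+\alpha^{-1}\sigma^2(r_1,\dots,r_N)\big).\tag{4}$$
The optimal denoiser is the base denoiser at a shifted input, whatever $p$ is (Moitra et al., 2026a). This motivates our question:

> *Can any discrete model, with any adjoint estimator, be fine-tuned as efficiently as a continuous one?*

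We show that this is possible only when the model has enough states to imitate a continuum, and we determine how many it needs. Our contributions are as follows.

- **A sharp law.** With $S^N$ states and $d$ reward parameters per position, the optimal cost in finite precision is $\exp(\Theta(NS^{-2/d}))$. For fixed $d$, polynomial cost is attainable exactly when $S=\Omega((N/\log N)^{d/2})$ (Theorem 2.1).
- **A matching estimator.** Adding *soft tokens* to masked diffusion gives an estimator whose relative variance is bounded uniformly over base distributions (Proposition 2.2).
- **Exact models.** Every token-wise discrete diffusion with a fixed number of states needs exponentially many exact evaluations, even for arbitrarily weak per-token rewards (Theorem 3.1).
- **Optimality of DAM's exponent.** For masked diffusion with a large vocabulary, additive rewards of range $R$ can require $e^{(1-\varepsilon)R}$ evaluations, matching importance sampling (Theorem 3.2). Under a standard cryptographic assumption, fine-tuning stays hard when the model's code is available (Theorem 3.4).

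## 2 The Price of Discreteness

We first specify how an algorithm accesses the base model. We then state the main result and construct the estimator that attains it. Proofs are in Appendix B.

### 2.1 Fine-Tuning as a Query Problem

A *noising process* is any CTMC on a finite set $\mathcal Y\supseteq\mathcal X$ that runs backward in time from $X_1\sim p$. The base model is its time reversal. Put
$$\ell_{t,y}(x)=\Pr(X_t=y\mid X_1=x),\qquad \langle p,\ell\rangle=\sum_xp(x)\ell(x).$$
The base rate $u_t^{\rm base}(y',y)$ is a known multiple of $\langle p,\ell_{t,y'}\rangle/\langle p,\ell_{t,y}\rangle$. The denoiser is
$$p_t(x^i=a\mid y)=\frac{\langle p,\ \ell_{t,y}\mathbf 1[x^i=a]\rangle}{\langle p,\ell_{t,y}\rangle}.$$

Let $\mathcal L$ consist of the functions $\ell_{t,y}$ and $\ell_{t,y}\mathbf 1[x^i=a]$. A **query** returns $\langle p,\ell\rangle/\langle p,\ell'\rangle$ for chosen $\ell,\ell'\in\mathcal L$ with $\ell'\not\equiv0$. Each output coordinate of a forward pass is therefore one query. Our upper bounds use only the denoiser.

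An algorithm knows $r$ and the noising process. It may be adaptive and randomized, and its computation is unlimited. Queries made during training and during generation all count. It **solves** the problem if, for every $p$ of full support, its output law is within total variation $1/4$ of $p^\star$. The excess objective in (1) is the KL divergence to the optimal process. By Pinsker's inequality, any method that optimizes (1) to within $1/8$ solves the problem.

We say that queries have **precision $\delta$** if times lie in a fixed set of at most $2^N$ values and each answer may be perturbed by any factor in $[e^{-\delta},e^{\delta}]$. Section 3 treats exact queries.

For $1\le d<M$, consider the rewards
$$r_\theta(x)=\sum_{i=1}^N\theta^i_{x^i},\qquad \theta\in[-1,1]^{N\times d},\qquad \theta^i_a:=0\ \text{ for }a>d.\tag{5}$$
Let $K^\star$ be the least number of queries that solves the problem for every $\theta$. The minimum is over algorithms, time grids, and noising processes with $|\mathcal Y|\le S^N$. The process and grid are chosen before the reward, as in pretraining.

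**Theorem 2.1 (Price of discreteness).** *Let $S\ge2(M+1)$ and $0<\delta\le1/(100N)$. With queries of precision $\delta$,*
$$\boxed{\ \frac{\sqrt\delta}{10}\exp\big(10^{-7}NS^{-2/d}\big)\ \le\ K^\star\ \le\ 30NM\exp\big(128\,NS^{-2/d}\big).\ }$$
*For each process and grid, the lower bound holds for all $\theta$ outside a set of relative volume $2^{-N}$. It does not require $S\ge2(M+1)$.*

The noising process need not act on tokens separately, and the constants do not depend on $d$ or $M$. Two consequences follow.

For fixed $d$ and $M$ and inverse-polynomial $\delta$, the cost is polynomial if and only if $S=\Omega((N/\log N)^{d/2})$. That is about $\frac12\log_2N$ bits of state for each reward parameter.

If all tokens can be biased, so that $d=M-1$, the exponent is $\Omega(N)$ even with $2^M$ states per token. Masked diffusion has $M+1$.

The lower bound is a counting argument. A query helps with $r_\theta$ only if the posterior it describes overlaps the tilt by $r_\theta$. One posterior can overlap the tilts for only a small volume of parameters, so $S^N$ states cannot serve the whole cube.

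### 2.2 An Estimator That Attains the Bound

**Soft tokens.** Fix $k\ge1$ and let $\mathcal G=\{-1,-1+\frac2k,\dots,1\}^d$, with $s_a:=0$ for $s\in\mathcal G$ and $a>d$. Each position takes values in $[M]\cup\mathcal G\cup\{\mathfrak m\}$, where $\mathfrak m$ is the mask. Positions are noised independently in two stages:

1. At a uniform time in $(\frac12,1)$, token $a$ becomes $s\in\mathcal G$ with probability $e^{s_a}/(3|\mathcal G|)$. Otherwise it stays unchanged.
2. At an independent uniform time in $(0,\frac12)$, the position is masked.

This is a CTMC with $M+1+(k+1)^d$ states per position. We query only at $t=\frac14$, where the posterior is
$$p(x\mid y)\propto p(x)\prod_{i:\,y^i\in[M]}\mathbf 1[x^i=y^i]\prod_{i:\,y^i\in\mathcal G}e^{y^i_{x^i}}.\tag{6}$$

**Rounding the reward.** Round each $\theta^i_a$ independently to one of its two neighboring grid values $Y^i_a$, with probabilities chosen so that $\mathbb E\,e^{Y^i_a}=e^{\theta^i_a}$.

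For ordinary masked diffusion, the value in (3) at a partly masked state $x$ is $e^{-V(x)}=\mathbb E_p[e^{r_\theta}\mid x]$. Let $y_{<i}$ be $x$ with each mask at a position $j<i$ replaced by $Y^j$. We estimate the value by
$$\hat h(x)=\prod_{i:\,x^i\ne\mathfrak m}e^{Y^i_{x^i}}\ \prod_{i:\,x^i=\mathfrak m}\ \sum_a p(X_1^i=a\mid y_{<i})\,e^{Y^i_a}.\tag{7}$$
This takes at most $N$ forward passes, or $NM$ queries. The ratio $\hat h(y)/\hat h(x)$ estimates the factor in (3).

> **Algorithm 1: Fine-tuned sampling with soft tokens**
> 1. Draw independent roundings $Y_1,\dots,Y_J$ of $\theta$.
> 2. For each $j$, compute $\hat h_j$ by (7) at the fully masked state.
> 3. Choose $j$ with probability proportional to $\hat h_j$, and set $y=Y_j$.
> 4. For $i=1,\dots,N$, draw $a\sim p(X_1^i=\cdot\mid y)$ and replace $y^i$ by $a$. Return $y$.

**Proposition 2.2 (Rounded adjoint).** *For every $p$, $\theta$ and $x$, exact queries give*
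$$\mathbb E\,\hat h(x)=e^{-V(x)},\qquad {\rm Var}\,\hat h(x)\le\big(e^{N/k^2}-1\big)e^{-2V(x)}.$$
*With precision $\delta$, the output of Algorithm 1 is within total variation $(e^{N/k^2}/J)^{1/2}+4N\delta$ of $p^\star$.*

For $k\ge\sqrt N$, the relative variance is at most $e-1$, however far $p^\star$ is from $p$.

## 3 Theoretical Analysis of Exact Models

One could hope that the barrier comes from finite precision. Exact answers can be subtracted and interpolated, which exposes exponentially small features of $p$. We show that the cost remains exponential.

### 3.1 Every Token-Wise Discrete Diffusion

A noising process is *token-wise with $S$ states* if $\ell_{t,y}(x)=\prod_iW_t(y^i\mid x^i)$, where each $y^i$ takes $S$ values. This includes masked diffusion, uniform diffusion and their hybrids.

Write ${\rm osc}\,f=\max f-\min f$. The distance from an additive reward to those that use only $S$ distinct tables is
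$${\rm Err}_S(r)=\inf_{\rho_1,\dots,\rho_S\in\mathbb R^M}\ \sum_{i=1}^N\min_s\ {\rm osc}(r_i-\rho_s).$$
We say that an algorithm **fails at level $\eta$** if there are a full-support $p$ and a sequence $z$ with
$$p^\star(z)\ge1-\eta,\qquad\Pr(\text{output}=z)\le\eta.$$

**Theorem 3.1 (Exact queries).** *For all $S,M$ and $B,\tau>0$, there is $c>0$ such that the following holds for large $N$. Let $r$ be additive, with ${\rm osc}\,r_i\le B$ and ${\rm Err}_S(r)\ge\tau N$. For any token-wise process with $S$ states, every algorithm making at most $e^{cN}$ exact queries fails at level $e^{-cN}$.*

The output law then has KL divergence at least $(1-e^{-cN})cN-\log2$ from $p^\star$. So the algorithm misses the optimum of (1) by $\Omega(N)$.

One explicit reward is hard for all these processes. For any $B>0$, take
$$r(x)=B\sum_i\frac iN\,\mathbf 1[x^i=1].$$
At least $N/2-S$ of the values $Bi/N$ are farther than $B/(4S)$ from all the numbers $\rho_s(1)-\rho_s(2)$. Hence ${\rm Err}_S(r)\ge BN/(10S)$ for $N\ge10S$.

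The hypothesis is also close to necessary. Using $\rho_1,\dots,\rho_S$ as soft tokens gives a process with $S+M+1$ states. Sampling from (6) and correcting by rejection then costs $O(NMe^{{\rm Err}_S(r)})$ queries.

To prove the theorem, we plant a sequence $z$ and surround it with decoys whose weights are random and range over all scales. An interpolation identity expresses the contribution of $z$ to all the queries through sequences of much lower reward. The decoys can thus conceal $z$ while receiving almost no mass under $p^\star$. Appendix A gives this construction.

### 3.2 Masked Diffusion and the Optimality of DAM

Let $R=\max r-\min r$. For masked diffusion, rejection sampling solves the problem with $O(e^R)$ rollouts, each costing $NM$ queries. This uses neither additivity nor the freedom to unmask in any order.

**Theorem 3.2 (Masked diffusion).** *Consider exact queries to a masked diffusion model.*

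*(i) There are absolute constants $c,R_0>0$ such that, for every additive reward with ${\rm osc}\,r_i\le1$ and $R\ge R_0$, every algorithm making at most $e^{cR}$ queries fails at level $e^{-cR}$.*

*(ii) For all $B>0$ and $\varepsilon\in(0,1)$, there are $M_0$ and $c>0$ with the following property. Fix $\mathcal A\subset[M]$ such that $\mathcal A$ and its complement each have at least $M_0$ elements. Let $r(x)=B\,|\{i:x^i\in\mathcal A\}|$, so that $R=BN$. For large $N$, every algorithm making at most $e^{(1-\varepsilon)R}$ queries fails at level $e^{-cN}$.*

**Corollary 3.3 (Cost of the discrete adjoint).** *In the setting of (ii), with $M_0$ large enough, suppose an estimator returns $e^{-V(y)+V(x)}$ within a factor $2$ with probability at least $2/3$, for every $p$ and every jump $x\to y$. For large $N$, it makes more than $e^{(1-\varepsilon)R}$ queries in the worst case.*

At $u=u^{\rm base}$, the numerator and denominator of DAM's estimator are Monte Carlo estimates of $\mathbb E[e^r\mid y]$ and $\mathbb E[e^r\mid x]$. A single rollout has relative second moment at most $e^R$. Averaging each over $O(e^R)$ rollouts therefore gives the accuracy in Corollary 3.3, and no estimator has a smaller worst-case exponent.

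### 3.3 Access to the Model's Code

Practical fine-tuning starts from the pretrained weights, which query bounds do not cover. For masked diffusion we can close this gap under the *learning parity with noise* (LPN) assumption (Blum et al., 1993), in the following form.

Let $C\in\mathbb F_2^{N\times\lfloor\sqrt N\rfloor}$ and $s\in\mathbb F_2^{\lfloor\sqrt N\rfloor}$ be uniform, and let $z\sim{\rm Ber}(1/20)^{\otimes N}$. The assumption is that no randomized polynomial-time algorithm recovers $z$ from $(C,Cs+z)$ with probability at least $1/2$ for all large $N$.

**Theorem 3.4 (White-box hardness).** *Assume LPN. Let $r(x)=(\log19)\,|\{i:x^i=0\}|$ on $\{0,1\}^N$. No polynomial-time algorithm solves the problem when given a polynomial-size circuit that computes all masked conditionals of $p$ to precision $2^{1-N/10}$. This holds even when $p$ is a mixture of the uniform law and one point.*

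For such $p$, the Gaussian denoiser has a closed form and (4) fine-tunes it. Both kinds of model are small, so the continuous model does not owe its advantage to being more expensive to represent.

## 4 Related Works

**Adjoint methods on discrete spaces.** So et al. (2026) prove unbiasedness, consistency and fixed-point statements for the discrete adjoint. Guo et al. (2026) obtain a simpler adjoint for uniform reference dynamics with a cyclic group structure. Our results concern the cost of any such method on a general pretrained base. Chatterjee and Diaconis (2018) determine the sample size of importance sampling, and Foster et al. (2025) prove coverage lower bounds for alignment with sampling access. Our algorithms may in addition condition the model on arbitrary states and read its probabilities.

**Tilting continuous models.** Identity (4) is due to Moitra et al. (2026a). Moitra et al. (2026b) use linear tilts as a primitive for richer rewards. McDonald and Bartlett (2026) and Karczewski et al. (2026) noise rewards or semantic features so that tilts can be read from a continuous denoiser. Soft tokens follow the same principle on a finite state space, and they resemble the intermediate states of hierarchical diffusion models (Zhou et al., 2025). The hardness results of Gupta et al. (2024) and Moitra et al. (2026a) concern quadratic rewards.

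**Separations between diffusion models.** Chen and Wang (2026) prove a polynomial separation in sampling cost between masked diffusion and uniform or Gaussian diffusion, using approximate oracles. For fine-tuning, the separation is exponential, it covers all token-wise discrete models with a fixed number of states, and it holds with exact oracles.

**Techniques.** Hiding planted points behind an approximate oracle appears in Xun and Price (2026). Our count of nearly orthogonal vectors is the usual statistical-query argument (Blum et al., 1994). Appendix A uses sample compression (Littlestone and Warmuth, 1986), volumetric spanners (Bhaskara et al., 2023), and the information bound for adaptive Gaussian measurements (Arias-Castro et al., 2013). Theorem 3.4 uses a code-offset construction, as in computational fuzzy extractors (Fuller et al., 2013).

## 5 Conclusion and Limitations

For additive rewards, the worst-case cost of fine-tuning is governed by how finely the model's states resolve the reward. A fixed discrete alphabet gives exponential cost, while about $\frac12\log_2N$ bits per reward parameter give polynomial cost.

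The lower bounds are worst-case over base distributions, so they do not conflict with DAM's empirical success. The sharp dependence on $S$ is proved in finite precision. For exact queries we prove exponential cost at each fixed $S$, with a poor constant. The white-box result covers only masked diffusion. Like (4), our estimator needs a denoiser that is accurate on inputs that may be rare in pretraining, and we have not tested it experimentally.

## A Hiding a Sequence from Exact Queries

Let $r$ be additive and let $\mathcal Z\subseteq\mathcal X$. Suppose that the restriction to $\mathcal Z$ of every $\ell\in\mathcal L$ lies in one of the linear spaces $H_q$, $q\in\mathcal Q$. Let $D\ge4$ be an integer that bounds $\log|\mathcal Q|$, $\log_2|\mathcal Z|$ and every $\dim H_q$.

Fix $n$ disjoint blocks of positions and a random pair of sequences $(z,z')$. For $T\subseteq[n]$, let $z^T$ be $z$ with the blocks in $T$ copied from $z'$. Assume that every $z^T$ lies in $\mathcal Z$. Given $\Delta>0$, call block $j$ **silent** for $q$ if

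- (a) $r(z)-r(z^{\{j\}})\ge\Delta$, and
- (b) $f(z^{T\cup\{j\}})=f(z^T)$ for all $T$ and all $f\in H_q$.

**Proposition A.1.** *Let $1\le m\le n$. Suppose each $q$ has at least $m$ silent blocks with probability at least $1-\beta$. Put*
$$\gamma=\binom nme^{-\Delta m}(1+e^{-\Delta})^{n-m}.$$
*For every $A>0$ and every algorithm making $K\ge1$ exact queries, there are a full-support $p$ and a sequence $z_\star$ such that $p^\star(z_\star)\ge1-4D^2/A$ and*
$$\Pr(\text{output}=z_\star)\le2\Big(\max_x\Pr(z=x)+2K\beta+5\sqrt{A\gamma KD^3}\Big).$$

*Proof.* We take $p$ proportional to a weight vector $w$ and reveal both $\langle w,\ell\rangle$ and $\langle w,\ell'\rangle$ for each query. The algorithm thus makes $2K$ linear measurements. Call $H=H_{q_1}+\dots+H_{q_{2K}}$ an *admissible span*, and put $L=2KD$. There are at most $e^L$ admissible spans, each of dimension at most $L$.

**Step 1: interpolation.** Fix an admissible span $H$. Call $(z,z')$ *good* if each of $q_1,\dots,q_{2K}$ has at least $m$ silent blocks. This has probability at least $1-2K\beta$.

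For a good pair, let $I$ be the set of blocks satisfying (a), and let $\varphi(s)=\prod_{j=1}^{m-1}(1-s/j)$. We claim that
$$\sum_{T\subseteq I}(-1)^{|T|}\varphi(|T|)f(z^T)=0\qquad\text{for all }f\in H.$$
By linearity it suffices to take $f\in H_{q_i}$. Sum first over the subsets of $m$ blocks that are silent for $q_i$. These blocks do not affect $f$, so the inner sum is an $m$-th finite difference of $\varphi$. It vanishes because $\deg\varphi=m-1$.

We have $\varphi(0)=1$, $\varphi(s)=0$ for $0<s<m$, and $|\varphi(s)|=\binom{s-1}{m-1}\le\binom sm$ for $s\ge m$. Additivity gives $r(z^T)\le r(z)-\Delta|T|$ for $T\subseteq I$. Hence every $F\in e^{-r}H$ satisfies
$$|F(z)|\le\sum_{T\subseteq[n],\ |T|\ge m}\binom{|T|}me^{-\Delta|T|}\,|F(z^T)|.\tag{8}$$
The coefficients sum to $\gamma$. Let $\rho$ be the mixture of the laws of the $z^T$, weighted by these coefficients divided by $\gamma$. Note that $\rho$ does not depend on $H$.

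**Step 2: decoys.** We construct $\sigma:\mathcal Z\to(0,\infty)$ with $\sum_x\sigma(x)\le D+2$ such that every admissible span satisfies
$$\mathbb E_\rho\Lambda_H\le12KD^3,\qquad\text{where}\quad\Lambda_H(x)=\sup\big\{|F(x)|:F\in e^{-r}H,\ \|\sigma F\|_2\le1\big\}.\tag{9}$$

Let $J=2^h$ with $0\le h\le D$, and draw $c_1,\dots,c_J$ independently from $\rho$. For $U\subseteq[J]$, define
$$G_{H,U}=\Big\{x:\ F(x)^2\le\sum_{j\in U}F(c_j)^2\ \text{ for all }F\in e^{-r}H\Big\}.$$

Suppose $J>5LD$. Then some $U$ of size $2L$ has all the samples in $G_{H,U}$. To see this, let $v_j$ be the vector of values at $c_j$ of a basis of $e^{-r}H$. Choose $U$ to maximize the determinant of $\Sigma=\sum_{j\in U}v_jv_j^\top$ on the span of all the $v_j$. Adding an index $j\notin U$ multiplies this determinant by $1+v_j^\top\Sigma^{-1}v_j$. The leverage scores of the resulting $2L+1$ vectors sum to at most $L$, so one of them can be deleted while keeping more than half of the determinant. Maximality gives $v_j^\top\Sigma^{-1}v_j<1$, and Cauchy–Schwarz gives $c_j\in G_{H,U}$.

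For fixed $H$ and $U$, the samples outside $U$ are independent of $G_{H,U}$. The probability that they all lie in it while $\rho(G_{H,U}^c)>5LD/J$ is at most
$$(1-5LD/J)^{J/2}\le e^{-5LD/2}.$$
There are at most $e^LJ^{2L}\le e^{2LD}$ pairs $(H,U)$. By a union bound, we can fix a sample $(c_{h,j})_j$ such that every $H$ has a $U$ with $\rho(G^c_{H,U})\le5LD/J$. For $J\le5LD$, any sample has this property.

Now set
$$\sigma=\frac1{|\mathcal Z|}+\sum_{h=0}^D2^{-h}\sum_{j=1}^{2^h}\mathbf 1_{c_{h,j}}.$$
Then $\|\sigma F\|_2^2\ge4^{-h}\sum_jF(c_{h,j})^2$, so $\rho(\Lambda_H>2^h)\le5LD\,2^{-h}$. Also $\Lambda_H\le|\mathcal Z|\le2^D$. Therefore
$$\mathbb E_\rho\Lambda_H\le1+\sum_{h=0}^{D-1}2^h\rho(\Lambda_H>2^h)\le6LD^2,$$
which is (9). Combining (8) and (9), every admissible span satisfies
$$\mathbb E\big[\Lambda_H(z)\,\mathbf 1_{\rm good}\big]\le12\gamma KD^3.\tag{10}$$

**Step 3: adaptivity.** Let $\xi$ be a standard Gaussian vector on $\mathcal Z$, independent of $(z,z')$. Define
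$$w(x)=e^{-r(x)}\big[\sigma(x)(D+\xi(x))+A\,\mathbf 1_z(x)\big]\qquad(x\in\mathcal Z),$$
and $w(x)=e^{-r(x)}/|\mathcal X|$ outside $\mathcal Z$. Extend the algorithm arbitrarily to signed weights, keeping its query budget. The *null experiment* omits the term $A\mathbf 1_z$.

Fix $z$ and the algorithm's randomness, and put $v=A\mathbf 1_z/\sigma(z)$. Each measurement is a known constant plus $\langle\xi+v,\sigma e^{-r}\ell\rangle$. Orthonormalize the measured directions as they arrive, skipping dependent ones. Each new answer is then equivalent to $\langle\xi+v,e_j\rangle$, where $e_j$ is determined by earlier answers. Its conditional law is $\mathcal N(\langle v,e_j\rangle,1)$, or $\mathcal N(0,1)$ in the null experiment. If $H$ is an admissible span containing the measured functions, then
$$\sum_j\langle v,e_j\rangle^2\le A^2\Lambda_H(z)^2.$$

In both experiments, abort just before this sum would exceed $\epsilon^2$. By the chain rule, the two stopped transcripts have KL divergence at most $\epsilon^2/2$. Their total variation is therefore at most $\epsilon/2$, and
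$$\Pr(\text{output}=z)\le\Pr\nolimits_{\rm null}(\text{output}=z)+\Pr\nolimits_{\rm null}\big(A\Lambda_H(z)>\epsilon\big)+\epsilon/2.$$
In the unaborted null experiment, $H$ and the output are independent of $(z,z')$. Averaging and using (10), the right side is at most
$$\max_x\Pr(z=x)+2K\beta+12A\gamma KD^3/\epsilon+\epsilon/2.$$
For $\epsilon^2=24A\gamma KD^3$, the last two terms sum to less than $5\sqrt{A\gamma KD^3}$.

Finally, $\|\xi\|_\infty<D$ with probability at least $1-2^{D+1}e^{-D^2/2}\ge\frac12$. Conditioning on this event at most doubles the bound, so some realization $(\xi,z_\star)$ in the event satisfies the doubled bound. For this realization $w>0$. The mass of $we^r$ apart from the planted term is at most $2D(D+2)+1\le4D^2$, so $p^\star(z_\star)\ge1-4D^2/A$. ∎

**Corollary A.2.** *Let $0<\kappa\le1$, $\kappa n\ge8$, $\Delta=\log(100/\kappa)$ and $\max_x\Pr(z=x)\le2^{-n}$. Suppose that for every $q$ the number of silent blocks stochastically dominates ${\rm Bin}(n,\kappa)-1$. Then every algorithm making at most $e^{\kappa n/16}$ exact queries fails at level $16D^2e^{-\kappa n/16}$.*

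*Proof.* Take $m=\lceil\kappa n/4\rceil\le\kappa n/2-1$. The Chernoff bound allows $\beta=e^{-\kappa n/8}$. Moreover,
$$\gamma\le(4e/\kappa)^m(\kappa/100)^me^{\kappa n/100}\le e^{-\kappa n/4}.$$
Apply Proposition A.1 with $A=e^{\kappa n/16}$. ∎

## B Proofs

### Proof of Theorem 2.1: lower bound

Put $E=10^{-7}NS^{-2/d}$. If $E<1$, the claimed bound is below $1$, and at least one query is clearly needed. So assume $E\ge1$. Then $N\ge10^7$ and $S\le N^{d/2}\le2^{dN}$.

**Distant rewards have nearly orthogonal tilts.** Let $\mu$ be the product law giving probability $1/(2d)$ to each token $a\le d$ and spreading the other half evenly over the remaining tokens. Let $\nu_\theta\propto\mu e^{r_\theta}$, and write ${\rm BC}(\nu,\nu')=\sum_x\sqrt{\nu(x)\nu'(x)}$.

Under $\nu_\theta$, each token $a\le d$ has probability at least $1/(e(1+e)d)$. The remaining tokens together have probability at least $1/(1+e)$. The Hessian of the one-position log-partition function $\psi$ is a covariance matrix. The pairwise formula for variance shows that it is at least $I/(e(1+e)^2d)\succeq I/(40d)$ on $[-1,1]^d$. Hence
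$${\rm BC}(\nu_\theta,\nu_{\theta'})=\prod_i\exp\Big(\psi\big(\tfrac{\theta^i+\theta'^i}2\big)-\tfrac{\psi(\theta^i)+\psi(\theta'^i)}2\Big)\le\exp\Big(-\frac{\|\theta-\theta'\|_2^2}{320d}\Big).\tag{11}$$

**Each query serves few rewards.** For nonzero $\ell\in\mathcal L$, define
$$\lambda_\ell=\frac{\mu\ell}{\langle\mu,\ell\rangle},\qquad\Theta_\ell=\{\theta:{\rm BC}(\lambda_\ell,\nu_\theta)\ge e^{-E}\}.$$
Let $\varrho^2=960dE$, and suppose $\theta_1,\dots,\theta_J\in\Theta_\ell$ are pairwise at least $\varrho$ apart. By (11), their tilts have pairwise overlap at most $e^{-3E}\le e^{-2E}/2$. Since $\sqrt{\lambda_\ell}$ is a unit vector,
$$J^2e^{-2E}\le\Big\|\sum_j\sqrt{\nu_{\theta_j}}\Big\|_2^2\le J+\tfrac12J^2e^{-2E}.$$
Thus $J\le2e^{2E}\le2^N$, and $\Theta_\ell$ is covered by $2^N$ balls of radius $\varrho$.

A ball of radius $\varrho$ in $\mathbb R^n$ has volume at most $(2\pi e\varrho^2/n)^{n/2}$. With $n=dN$, each ball occupies a fraction of the cube that is at most
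$$(5000E/N)^{dN/2}\le2^{-5dN}S^{-N}.$$
Since $M\le S$, we have $|\mathcal L|\le2^NS^N(NM+1)\le4^NS^{N+1}$. The union of all the $\Theta_\ell$ therefore has relative volume at most $8^NS\,2^{-5dN}\le2^{-N}$.

**The remaining rewards are hard.** Fix $\theta$ outside this union and write $\nu=\nu_\theta$. Draw $z\sim\nu$, and let $p$ be proportional to
$$w_z=\mu+9\,\frac{\mu(z)}{\nu(z)}\,\mathbf 1_z.$$
Then $p^\star=(\nu+9\,\mathbf 1_z)/10$. An algorithm that solves the problem must output $z$ with probability at least $0.65$.

For each nonzero $\ell$,
$$\frac{\langle w_z,\ell\rangle}{\langle\mu,\ell\rangle}=1+9\,\frac{\lambda_\ell(z)}{\nu(z)}.$$
By Markov's inequality applied to $\sqrt{\lambda_\ell/\nu}$, this exceeds $1+\delta$ with probability at most $3\delta^{-1/2}e^{-E}$. If neither function in a query exceeds this threshold, the exact answer for $\mu$ is a legal answer for $p$. Let the oracle give that answer whenever it is legal.

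The run that receives the answers for $\mu$ is independent of $z$. A union bound over its $K$ queries gives
$$0.65\le\max_x\nu(x)+6K\delta^{-1/2}e^{-E}.$$
Every token has probability at most $e/(1+e)$, so $\max_x\nu(x)\le0.05$. Hence $K\ge\sqrt\delta\,e^E/10$. ∎

### Proof of Proposition 2.2

By (6), the product in (7) telescopes to $\hat h(x)=\mathbb E_p[e^{r_Y}\mid x]$. By independence, $\mathbb E\,e^{r_Y(z)}=e^{r_\theta(z)}$ for every sequence $z$. This proves unbiasedness.

A variable $Z$ with values in $\{u,v\}$, where $u,v>0$, satisfies
$$\mathbb EZ^2=(u+v)\mathbb EZ-uv\le\frac{(u+v)^2}{4uv}(\mathbb EZ)^2.$$
For $v/u=e^{2/k}$, the constant is $\cosh^2(1/k)\le e^{1/k^2}$. Hence $\mathbb E\,e^{2r_Y(z)}\le e^{N/k^2}e^{2r_\theta(z)}$, and Minkowski's inequality gives the variance bound.

With exact answers, Algorithm 1 samples from the normalization of
$$\hat w(z)=p^\star(z)\,\frac1J\sum_je^{r_{Y_j}(z)-r_\theta(z)}.$$
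The second-moment bound gives $\mathbb E\|\hat w-p^\star\|_1\le(e^{N/k^2}/J)^{1/2}$. Normalizing moves $\hat w$ by at most $\|\hat w-p^\star\|_1$ in $\ell_1$, so the total variation error is at most this expectation.

With precision $\delta$, the probabilities in step 3 change by a factor within $e^{\pm2N\delta}$. After each conditional is renormalized, so does the probability of every sequence in step 4. This adds at most $1-e^{-4N\delta}\le4N\delta$ to the error. ∎

### Proof of Theorem 2.1: upper bound

If $S^{1/d}\ge8$, take $k+1=\lfloor S^{1/d}/2\rfloor$. Then $M+1+(k+1)^d\le S$ and $k\ge S^{1/d}/4$. Run Algorithm 1 with $J=\lceil25e^{N/k^2}\rceil$. Its error is at most $0.24$, and it makes at most $(J+1)NM\le27NM\exp(16NS^{-2/d})$ queries.

If $S^{1/d}<8$, use masked diffusion. Generate up to $\lceil2e^{2N}\rceil$ sequences, accept each with probability $e^{r_\theta-N}\ge e^{-2N}$, and return the first one accepted. The error is at most $e^{-2}+4N\delta<1/4$. The query bound follows from $2N\le128NS^{-2/d}$. ∎

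### Proof of Theorem 3.1

**Blocks.** Let $\eta=\tau/2$. Repeatedly remove a *group* of $S+1$ positions with ${\rm osc}(r_i-r_{i'})>\eta$ for all distinct $i,i'$ in the group. When this is no longer possible, the remaining tables all lie within $\eta$ of at most $S$ of them. If $g$ groups were removed, then
$$\tau N\le{\rm Err}_S(r)\le\eta N+2B(S+1)g,$$
so $g\ge\tau N/(4B(S+1))$. Form $n=\lfloor g/b\rfloor$ blocks of $b$ groups each, where $b$ is a constant chosen below. Let $\mathcal Z=\mathcal X$, and let $z,z'$ be independent and uniform.

**Query spaces.** Given $y$, the *type* of $x$ on a set of positions is the list of counts $|\{i:y^i=s,\ x^i=a\}|$ over that set. For every $t$, the value $\ell_{t,y}(x)$ depends only on the type on $[N]$. Let the spaces $H_q$ be the space of functions of this type, for each $y$, together with its products with each $\mathbf 1[x^i=a]$. Their dimensions are at most $(N+1)^{SM}$, so $D$ can be taken polynomial in $N$.

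A block on which $z$ and $z'$ have the same type satisfies condition (b), unless it contains the one distinguished position $i$.

**Equal types with unequal rewards.** Fix $y$ and a block. The block has at most $J=(b(S+1)+1)^{SM}$ types, so $z$ and $z'$ have the same type on it with probability at least $1/J$. Put $\kappa=1/(8J)$ and $\Delta=\log(100/\kappa)$.

Each group contains two positions $i\ne i'$ with $y^i=y^{i'}$. Since ${\rm osc}(r_i-r_{i'})>\eta$, there are tokens $a\ne a'$ such that exchanging $(a,a')$ with $(a',a)$ at these positions changes the reward by more than $\eta$. The exchange preserves the type.

Call the group *active* if $\{z^i,z^{i'}\}=\{a,a'\}$. Groups are active independently with probability $2/M^2$. So at least $b/M^2$ of them are active, except with probability $e^{-b/(4M^2)}$.

Condition on $z'$, and on $z$ up to the exchanges in its active groups. This fixes both types and leaves the orientations independent and fair. We use the Littlewood–Offord inequality of Erdős (1945): if $v_1,\dots,v_h>\eta$, a uniformly random subset sum lies in a given interval of length $\eta$ with probability at most $2^{-h}\binom h{\lfloor h/2\rfloor}\le h^{-1/2}$. When at least $b/M^2$ groups are active, the two block rewards therefore differ by less than $\Delta$ with conditional probability at most
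$$(2\Delta/\eta+1)\,M/\sqrt b.$$

As $b$ grows, $J$ is polynomial and $\Delta$ is logarithmic in $b$. Choose $b$ so that this probability is at most $\frac12$ and $e^{-b/(4M^2)}\le1/(2J)$. Then with probability at least $1/(4J)$, the types agree and the block rewards differ by at least $\Delta$. By symmetry, with probability at least $\kappa$ this happens and $z$ has the larger reward.

These events are independent across blocks, and at most one block is excluded for each $q$. Corollary A.2 applies with constant $\kappa$, $n=\Omega(N)$ and polynomial $D$. ∎

### Proof of Theorem 3.2

For masked diffusion, every function in $\mathcal L$ is a multiple of the indicator of a subcube, that is, a set obtained by fixing some tokens.

**(i)** Here $R=\sum_i{\rm osc}\,r_i$. Greedily form segments of positions whose oscillations sum to a value in $[7,8]$. Pair them into $n=\lfloor R/16\rfloor$ blocks.

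Fill a segment either entirely with reward-minimizing tokens (*low*) or entirely with reward-maximizing tokens (*high*). Allow three words per block: (low, low), (high, low) and (high, high). Their rewards differ pairwise by at least $7>\log900$. Let $\mathcal Z$ consist of the resulting $3^n$ sequences, with all other positions fixed. Let $z,z'$ be independent and uniform on $\mathcal Z$.

On $\mathcal Z$, a subcube indicator is a product of $\{0,1\}$-valued functions of the blocks. There are at most $8^n$ such products, so we can take $D=3n$. In each block, two of the three words have the same value. With probability $1/9$, independently across blocks, $z$ has the better of these two words and $z'$ has the other. The block is then silent. Corollary A.2 with $\kappa=1/9$ proves (i).

**(ii)** Let $\mathcal Z=\mathcal X$, and let each $H_q$ be spanned by one subcube indicator. Then $D=O(N\log M)$. Take single positions as blocks and set $\Delta=B$. Draw $z$ uniformly from $\mathcal A^N$ and, independently, $z'$ uniformly from $([M]\setminus\mathcal A)^N$. Condition (a) holds at every position.

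Let $j=\lceil\eta N\rceil$ and $m=N-j$, for a small constant $\eta>0$. A subcube that fixes at most $j$ tokens leaves at least $m$ silent positions. A subcube that fixes more than $j$ tokens contains some $z^T$ with probability at most $M_0^{-j}$. If it contains none, every position is silent. So Proposition A.1 applies with
$$\beta=M_0^{-j},\qquad\gamma\le\binom Nj2^je^{-B(N-j)}.$$

Choose $\eta$ so that $\gamma\le e^{-(1-\varepsilon/2)R}$ for large $N$. Then choose $M_0\ge\max(2,e^{B/\eta})$, so that $\beta\le e^{-R}$. For $K\le e^{(1-\varepsilon)R}$ and $A=e^{\varepsilon R/4}$,
$$K\beta\le e^{-\varepsilon R},\qquad A\gamma K\le e^{-\varepsilon R/4},\qquad\max_x\Pr(z=x)\le2^{-N}.$$
Both error terms in Proposition A.1 are exponentially small in $N$. ∎

### Proof of Corollary 3.3

Let $x$ be fully masked, and let $y$ reveal token $a$ at position $i$. Then
$$e^{-V(y)+V(x)}=\frac{p^\star(X_1^i=a)}{p(X_1^i=a)}.$$
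For each $(i,a)$, take the median of $O(\log(NM))$ runs of the estimator and query the denominator. With probability at least $1/2$, this gives all marginals of $p^\star$ within a factor $2$. If $p^\star(z)\ge0.9$, choosing the largest estimated marginal at each position returns $z$.

An estimator using $e^{(1-\varepsilon)R}$ queries would therefore contradict Theorem 3.2(ii), applied with $\varepsilon/2$. ∎

### Proof of Theorem 3.4

Take an LPN instance $(C,b)$ with $b=Cs+z$. Let $\mu$ be uniform on $\{0,1\}^N$, let $\alpha=2^{-\lceil0.7N\rceil}$, and let $p\propto\mu+\alpha\mathbf 1_z$. With $\nu={\rm Ber}(1/20)^{\otimes N}$,
$$p^\star\propto\nu+\alpha2^N\nu(z)\mathbf 1_z.$$
The binary entropy of $1/20$ is less than $0.29$. By the law of large numbers, $p^\star(z)=1-o(1)$ and $z$ has weight below $0.2N$, with probability $1-o(1)$. By Hoeffding's inequality and a union bound, $Cs'$ has weight at least $0.4N$ for every $s'\ne0$, except with probability $2^{\sqrt N}e^{-N/50}$. Assume these events hold.

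We build a circuit for the masked conditionals from $(C,b)$ alone. Suppose its input reveals $j$ tokens.

If $j\le0.6N$, the circuit returns $\frac12$. The planted point increases the numerator and denominator of any conditional by a factor of at most $1+\alpha2^{j+1}\le1+2^{1-N/10}$. So this answer has the stated precision.

If $j>0.6N$, at most one vector in $b+{\rm im}\,C$ agrees with the revealed tokens, and Gaussian elimination finds it if it exists. That vector is $z$ exactly when its weight is below $0.2N$. The circuit thus either finds $z$ or learns that $z$ disagrees with the input. In both cases it returns the exact conditionals.

The circuit can be built in polynomial time. An algorithm that solves the problem from it outputs $z$ with probability at least $3/4-o(1)$, which contradicts LPN. ∎
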